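# Learning Linear Polytree Models from an Optimal Number of Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to learn a linear structural equation model whose graph is a polytree on $p$ vertices. For log-concave non-Gaussian errors and cumulants up to order $K$, Tramontano, Monod and Drton showed that order $(\log p)^{2K}$ observations suffice. We reduce this to $\log p$, assume only $2K$ moments, and allow any number of Gaussian errors. Our algorithm orients exactly the identifiable edges, at a rate set by a margin that pools the evidence from cumulants and from neighboring edges. A lower bound shows that this margin has the right order at every parameter value for which orientation is the bottleneck. We also determine the minimax sample size jointly in the dimension, confidence level, extreme edge correlations and degree of non-Gaussianity, and attain it in time $O(np^2)$.

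## 1 Introduction

A directed acyclic graph (DAG) describes which variables act directly on which others, and structure learning seeks to recover it from observational data. For linear structural equations, the graph is identifiable up to Markov equivalence under Gaussian errors and completely under non-Gaussian errors [Shimizu et al., 2006]. Hoyer et al. [2008] described the intermediate case. We consider *polytrees*, the DAGs whose skeleton is a tree. They can be learned by first finding the skeleton and then orienting it [Chow and Liu, 1968; Rebane and Pearl, 1987].

Tramontano, Monod and Drton [2022], henceforth TMD, orient the Chow–Liu tree using determinantal relations among cumulants of order at most $K$. For log-concave errors, their Theorem 4.7 gives exact recovery with probability $1-\alpha$ at a sample size of order

$$\frac{\log^4(p/\alpha)}{\rho_{\min}^2(1-\rho_{\max})^2}+\frac{\log^{2K}(p/\alpha)}{\delta^2}.\tag{1.1}$$

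Here $\rho_{\min}$ and $\rho_{\max}$ are the extreme absolute edge correlations. The number $\delta$ is an assumed lower bound, over all edges, on the norm of a vector of cumulant minors.

Logarithmic rates are known in related settings. For Gaussian polytrees, Lou, Hu and Li [2021] recover the skeleton from order $\rho_{\min}^{-2}(1-\rho_{\max})^{-2}\log p$ observations. For fixed $\rho_{\max}$, they recover the equivalence class from order $\rho_{\min}^{-4}\log p$ observations and prove worst-case lower bounds. Wang et al. [2024] obtain the minimax Gaussian rate in terms of a faithfulness constant. For general DAGs with non-Gaussian but sub-Gaussian errors, Oh, Han and Park [2025] find the optimal dependence on dimension and in-degree. Their extension to cyclic graphs [Oh et al., 2026] assumes a well-conditioned covariance matrix, and its optimality statement holds the separation margins fixed.

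We improve (1.1) to

$$\log(p/\alpha)\left\{\frac1{\rho_{\min}^2(1-\rho_{\max})}+\frac1{\Delta^2}\right\},\tag{1.2}$$

without log-concavity and without bounds on degrees or condition numbers. The explicit margin $\Delta$ is at least a constant times $\delta$, and it stays positive when $\delta=0$. Even in Gaussian models it can be much larger than $\rho_{\min}^2$. We show that both terms of (1.2) are sharp. The main new step is to test an edge against a weighted sum of many parents at once, in an order that prevents errors from propagating.

Section 2 introduces the model and the margin. Section 3 gives the population results behind the algorithms, and Section 4 states the main theorem. Section 5 contains the lower bounds, and Section 6 lists open questions. All proofs are in Appendix A.

## 2 Linear Structural Causal Models on Polytrees

Let $G=([p],E)$ be a polytree with $p\ge2$. We write $\mathrm{pa}(v)$ and $\mathrm{ne}(v)$ for the parents and neighbors of $v$. A *source* is a vertex without parents.

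### 2.1 Structural Equations

Fix an integer $K\ge3$ and a number $M\ge2K$. Let $\mathcal P$ be the class of models

$$X_j=\sum_{i\in \mathrm{pa}(j)}\lambda_{ij}X_i+\varepsilon_j$$

on polytrees, with all $\lambda_{ij}\ne0$ and independent nondegenerate errors satisfying

$$\|\varepsilon_j-\mathbb E\varepsilon_j\|_{2K}\le M\,\mathrm{sd}(\varepsilon_j)<\infty.\tag{2.1}$$

By Borell's lemma, log-concave errors satisfy (2.1) with $M$ depending only on $K$. Throughout, $c$ and $C$ are positive constants that depend only on $K$ and $M$ and may change between occurrences. By the Marcinkiewicz–Zygmund and Minkowski inequalities, every centered linear form $Y$ in $X$ satisfies

$$\|Y\|_{2K}\le C\|Y\|_2.\tag{2.2}$$

Our algorithms are invariant under shifts and positive rescalings of the variables. In the analysis we therefore take $\mathbb EX_j=0$ and $\operatorname{Var}X_j=1$. The parents of a vertex are independent, so $\lambda_{ij}$ then equals the correlation $\rho_{ij}$. By the formula of Wright [1960], $\rho_{uw}$ is zero if the path from $u$ to $w$ has a collider, and is otherwise the product of its edge correlations. Put

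$$\gamma=\rho_{\min}\sqrt{1-\rho_{\max}^2},\qquad m_v(A)=\sum_{w\in A}\rho_{wv}^2\quad\text{for }A\subseteq \mathrm{pa}(v).$$

Since $m_v(\mathrm{pa}(v))<1$, we have $|\mathrm{pa}(v)|\le\rho_{\min}^{-2}$.

### 2.2 Cumulants and Identifiable Edges

Let $\kappa(Y)$ be the Euclidean norm of the vector of cumulants of orders $3,\dots,K$ of $Y/\mathrm{sd}(Y)$. For an edge $e:i\to j$ with correlation $\rho_e$, set

$$\sigma_e=\sqrt{1-\rho_e^2},\qquad U_e=\frac{X_j-\rho_eX_i}{\sigma_e},\qquad \kappa_e^2=\kappa(X_i)^2+\kappa(U_e)^2 .$$

The variables $X_i$ and $U_e$ are independent.

**Definition 2.1.** Let $E^*$ be the smallest subset of $E$ with the following properties.

(a) An edge $e:i\to j$ is in $E^*$ if $\kappa_e>0$ or $|\mathrm{pa}(j)|\ge2$.

(b) If $h\to i\in E^*$ and $i\to j\in E$, then $i\to j\in E^*$.

The graph $G^*$ is obtained from $G$ by making all edges outside $E^*$ undirected.

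This is a finite-order version of the equivalence patterns of Hoyer et al. [2008]. For Gaussian errors, $G^*$ is the completed partially directed graph (CPDAG). If $\kappa(\varepsilon_v)>0$ at every source $v$, then $G^*=G$. Note that $E^*$ contains either all or none of the edges into a given vertex.

**Proposition 2.2.** *The cumulants of $X$ up to order $K$ determine $G^*$. For each $e\in E\setminus E^*$, some model in $\mathcal P$ has the same cumulants up to order $K$ and has $e$ reversed.*

### 2.3 The Orientation Margin

**Definition 2.3.** For $e:i\to j$ in $E^*$ and $1\le s\le p$, let

$$R_e^2=m_i(\{h:h\to i\in E^*\}),\qquad r_{e,s}^2=\max\{m_j(A):A\subseteq \mathrm{pa}(j)\setminus\{i\},\ |A|\le s\},$$

$$\Delta_{e,s}^2=\rho_e^2\left(R_e^2+r_{e,s}^2+\sigma_e^2\kappa_e^2\right).$$

Set $\Delta_s=\min_{e\in E^*}\Delta_{e,s}$, with $\min\emptyset=\infty$, and $\Delta=\Delta_p$.

The three terms measure the evidence from the parents of $i$, from the other parents of $j$, and from non-Gaussianity. We always have $0<\Delta_1\le\Delta_s\le\Delta$. If the maximum in-degree is $d$, then $\Delta_s^2\ge\min(1,s/d)\Delta^2$.

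**Lemma 2.4.** *Let $e:i\to j$ be an edge.*

*(i) If $E^*=E$, then $\Delta_{e,1}\ge c|\rho_e|\{R_e+\sigma_e\kappa(\varepsilon_i)\}$.*

*(ii) Let $v_w(e)$ be TMD's vector of minors for the wrong orientation of $e$. Its entries are $c^k_{l-1}-\rho_ec^k_l$ for $3\le k\le K$ and $2\le l\le k$, where $c^k_l$ is the joint cumulant of $l$ copies of $X_j$ and $k-l$ copies of $X_i$. Then $\|v_w(e)\|\le C|\rho_e|\sigma_e^2\kappa_e$.*

**Example 2.5.** Take $K=3$ and the graph $1\to2\to3\leftarrow4$ with skewed sources. The third cumulants of $\varepsilon_2$ and $\varepsilon_3$ may cancel those of $\rho_{12}X_1$ and $\rho_{43}X_4$. Every error is then skewed, yet $v_w(2\to3)=0$ and (1.1) is infinite. In contrast, $G^*=G$ and $\Delta_1>0$.

**Example 2.6.** Take a Gaussian star whose center has $d\ge2$ parents and any number of children, with all edge correlations equal to $(2d)^{-1/2}$. Then $\Delta^2\ge1/(8d)$, so (1.2) has order $d\log p$. The CPDAG bounds of Lou et al. [2021] and Wang et al. [2024] have order at least $d^2\log p$ here.

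## 3 Learning Polytrees from Moments

### 3.1 Learning the Skeleton

Bounding the error of each correlation separately costs the factor $(1-\rho_{\max})^{-2}$ in (1.1). We instead compare correlations directly. Suppose that for each vertex $u$ we have an asymmetric relation $v\succ_uw$, meant to indicate that $|\rho_{uv}|>|\rho_{uw}|$. It need not be transitive.

The *winner* of a set is found in one pass, replacing the current candidate whenever the next element beats it. An element that beats all others is the winner. The following variant of the algorithm of Prim [1957] uses these relations together with rough estimates $\hat\rho$.

**Algorithm 1: Skeleton.** Start with $T=\{1\}$. While $T\ne[p]$:

1. Choose $u\notin T$ and $t\in T$ maximizing $|\hat\rho_{ut}|$.
2. Let $v$ be the winner of $T$ under $\succ_u$.
3. Let $D=\{u\}\cup\{w\notin T\cup\{u\}:w\succ_uv\}$.
4. Let $y$ be the winner of $D$ under $\succ_v$. Output the edge $\{v,y\}$ and add $y$ to $T$.

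Call a triple $(u;v,w)$ *clear* if $v$ is an interior vertex of the path from $u$ to $w$ and $|\rho_{uv}|\ge\rho_{\min}/2$.

**Proposition 3.1.** *If $\max|\hat\rho_{uv}-\rho_{uv}|\le\rho_{\min}/4$ and $v\succ_uw$ for every clear triple, then Algorithm 1 returns the skeleton of $G$.*

### 3.2 Learning Orientations

Our first statistic is the cross-cumulant contrast of independent component analysis [Comon, 1994]. Let $V$ be the standardized residual from regressing $X_j$ on $X_i$. Define $N(i,j)^2$ as the sum of the squared off-diagonal entries of the cumulant tensors of $(X_i/\mathrm{sd}(X_i),V)$ of orders $3,\dots,K$.

**Lemma 3.2.** *For an edge $e:i\to j$, we have $N(i,j)=0$ and $\sqrt2\,|\rho_e|\sigma_e\kappa_e\le N(j,i)\le\kappa_e$.*

The other statistics pool the neighbors of a vertex $v$. Take weights with $b_{wv}/\rho_{wv}\in[1/2,2]$. For nonempty $A\subseteq \mathrm{ne}(v)$, let $S_A=\sum_{w\in A}b_{wv}X_w$, and let $S_A^\perp$ be its residual after linear regression on $X_v$. For disjoint nonempty $A$ and $B$, define

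$$\omega_v(A,B)=|\mathrm{Corr}(S_A,S_B)|,\qquad \pi_v(A,B)=|\mathrm{Corr}(S_A^\perp,S_B^\perp)|.$$

We write $u$ for the singleton $\{u\}$.

**Lemma 3.3.** *There is a function $g\ge0$ with $\pi_v(A,B)=g(A)g(B)$ and the following properties.*

*(i) If $A$ contains no parent of $v$, then $g(A)=0$.*

*(ii) If $A\subseteq \mathrm{pa}(v)$, then $g(A)\ge\sqrt{m_v(A)}/4$. For a single parent $u$, $g(u)\ge|\rho_{uv}|$.*

*(iii) Let $A\subseteq \mathrm{pa}(v)$, $u\in \mathrm{ne}(v)\setminus A$ and $q=|\rho_{uv}|\sqrt{m_v(A)}/4$. If $u\to v$, then $\omega_v(u,A)=0$ and $\pi_v(u,A)\ge q$. If $v\to u$, then $\pi_v(u,A)=0$ and $\omega_v(u,A)\ge q$.*

Part (iii) is a pooled form of the propagation rule of Rebane and Pearl [1987] and Meek [1995].

## 4 Learning Polytrees from Data

Let $0<\alpha\le1/2$ and $L=\lceil80\log(p/\alpha)\rceil$. Divide $n$ independent observations into four folds of size $\lfloor n/4\rfloor$. We use the median-of-means device [see Lugosi and Mendelson, 2019]. The *level-$t$ estimate* $\hat\theta$ of a statistic $\theta$ is the median of its plug-in values on $tL$ disjoint blocks of size $\lfloor n/(4tL)\rfloor$ within a fold. The level is $1$ unless stated otherwise. Undefined values are set to zero, and ties are broken by a fixed rule.

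**Lemma 4.1.** *There is $C_0=C_0(K,M)\ge1$ such that the following holds with*

$$\eta=C_0\sqrt{L/n}.$$

*Let $\theta$ be the correlation of two fixed linear forms in $X$, their partial correlation given a third, the absolute value of either, the regression slope of $X_v$ on $X_w$, or $N(i,j)$. If $\eta\sqrt t\le1$, then the level-$t$ estimate satisfies*

$$\mathbb P\big(|\hat\theta-\theta|>\eta\sqrt t\big)\le e^{-tL/8}.$$

### 4.1 Learning the Skeleton Consistently

We compute all $\hat\rho_{uv}$ on fold 1. We declare $v\succ_uw$ if, in more than half of the $L$ blocks of this fold, $X_u$ has a larger absolute sample correlation with $X_v$ than with $X_w$.

**Lemma 4.2.** *If $\eta\le c\gamma$, then each clear triple satisfies $v\succ_uw$ with probability at least $1-e^{-L/8}$.*

### 4.2 Learning Orientations Consistently

The orientation algorithm takes the estimated skeleton, a search size $s$ and a threshold $\tau\ge0$. It always treats the edge with the strongest available evidence first.

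**Algorithm 2: PooledOrientation$(s,\tau)$.**

1. *Weights (fold 1).* For adjacent $w,v$, let $b_{wv}$ be the estimated slope of $X_v$ on $X_w$.
2. *Search (fold 2).* For each ordered adjacent pair $(u,v)$, let $\mathcal W(u,v)$ contain all singletons in $\mathrm{ne}(v)\setminus\{u\}$. For $2\le t\le\min(s,|\mathrm{ne}(v)|-1)$, maximize the level-$t$ estimate of $\pi_v(A,B)$ over disjoint nonempty $A,B\subseteq \mathrm{ne}(v)\setminus\{u\}$ with $|A|+|B|=t$. Add both maximizing sets to $\mathcal W(u,v)$.
3. *Scores (fold 3).* Let the *score* of $(u,v)$ be the largest of $\hat N(v,u)$ and the values $\hat\pi_v(u,A)$ for $A\in\mathcal W(u,v)$.
4. *Propagation (fold 4).* Start with the empty set of arrows $O$, and write $O_v=\{w:w\to v\in O\}$. While unoriented edges remain:
   - For both orderings $(u,v)$ of each unoriented edge, consider the score and the *leverage* $\ell(u,v)=|\hat\rho_{uv}|\big(\sum_{w\in O_v}\hat\rho_{wv}^2\big)^{1/2}$.
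   - Take the largest of all these numbers, attained at $(u,v)$. Stop if it is at most $\tau$.
   - If it is a score, add $u\to v$ to $O$.
   - If it is a leverage, add $u\to v$ when $\hat\pi_v(u,O_v)>\hat\omega_v(u,O_v)$, and add $v\to u$ otherwise.

Step 2 is analogous to the subset scans of sparse principal component analysis [Berthet and Rigollet, 2013]. For $s=1$ it performs no search. We now state the main result.

**Theorem 4.3.** *Let the data come from a model in $\mathcal P$. Run Algorithms 1 and 2 with $1\le s\le p$ and $\tau=16\eta$. If $n\ge C\gamma^{-2}\log(p/\alpha)$, then the following statements hold with probability at least $1-\alpha$.*

*(i) The skeleton is correct, and every arrow returned belongs to $E^*$.*

*(ii) If also $n\ge C\Delta_s^{-2}\log(p/\alpha)$, then the output is $G^*$.*

*(iii) Under the condition of (ii), if $E^*=E$, then the choice $\tau=0$ also returns $G$.*

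Taking $s=p$ gives (1.2). The algorithms need no knowledge of $\rho_{\min}$, $\rho_{\max}$ or $\Delta_s$, and in case (iii) they do not use $M$. The choice $s=1$ already improves the theorem of TMD.

**Corollary 4.4.** *Assume the hypotheses of TMD's Theorem 4.7: the errors are log-concave, the moments of $X$ up to order $2K$ are bounded by $M_K$, and $\|v_w(e)\|>\delta>0$ for all edges, with $v_w$ computed in the original units. Then the choice $s=1$, $\tau=0$ recovers $G$ with probability at least $1-\alpha$ when*

$$n\ge C(K,M_K)\log(p/\alpha)\left\{\rho_{\min}^{-2}(1-\rho_{\max})^{-1}+\delta^{-2}\right\}.$$

**Computational Complexity.** For fixed $K$, the block correlations cost $O(np^2)$ operations, and Algorithm 1 makes $O(p^2)$ comparisons of cost $O(L)$ each. For $s=1$, Algorithm 2 evaluates $O(p^2)$ statistics of cost $O(n)$ and fewer than $p$ tests of cost $O(np)$. The total is $O(np^2)$, as for computing the sample correlation matrix directly. For $s\ge2$, the search adds $O(ns^2\sum_v|\mathrm{ne}(v)|^{s+1})$.

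## 5 Lower Bounds

The first bound holds at every parameter value for which the orientation term dominates (1.2).

**Theorem 5.1.** *Let $P\in\mathcal P$ satisfy $\Delta\le c\gamma$. There are models $P',Q\in\mathcal P$ such that:*

- *$P'$ has the same graph, coefficients and cumulants up to order $K$ as $P$;*
- *$Q$ has the same skeleton and edge correlations as $P$;*
- *any procedure that returns $G^*$ with probability at least $1-\alpha$ under $P'$, and returns a false arrow with probability at most $\alpha$ under $Q$, requires*

$$n\ge c\,\Delta^{-2}\log\frac1{4\alpha}.$$

*If $P$ has log-concave errors, so do $P'$ and $Q$.*

Thus, among procedures that avoid false arrows as in Theorem 4.3(i), no guarantee expressed through cumulants up to order $K$ can use a margin of larger order than $\Delta$ in this regime.

The second bound covers all parameters, including the factor $\log p$. Let $\mathcal P(a,b,\kappa_0,\kappa_1)$ consist of the models in $\mathcal P$ with $a\le|\rho_e|\le\sqrt{1-b^2}$ on every edge, $\kappa(\varepsilon_v)\ge\kappa_0$ at sources, and $\kappa(\varepsilon_v)\ge\kappa_1$ elsewhere. Let $n^*$ be the smallest sample size at which some estimator recovers $G$ with probability at least $1-\alpha$ throughout this class.

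**Theorem 5.2.** *There is $c_0=c_0(K)>0$ such that, for $p\ge4$, $\alpha\le1/16$, $0<a,b\le1/2$, $0<\kappa_0\le c_0$ and $0\le\kappa_1\le\kappa_0$,*

$$n^*\asymp\log\frac p\alpha\left\{\frac1{a^2b^2}+\frac1{\min(a,b)^2\kappa_0^2}+\frac1{a^2(a^2+\kappa_1^2)}\right\},$$

*with constants depending only on $K$ and $M$. The upper bound is attained in time $O(np^2)$ by $s=1$ and $\tau=0$. The lower bound holds for log-concave errors.*

The last term moves from the Gaussian rate $a^{-4}$ to $a^{-2}$ as the errors at non-source vertices become non-Gaussian.

## 6 Conclusion

Pooling the parents of a vertex and combining their evidence with cumulants yields sharp sample sizes for linear polytrees. It also gives a solution to TMD's problem of learning the equivalence class when only some errors are Gaussian. We have not optimized the constants or tested the algorithms numerically. Two questions remain.

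*Is the search necessary?* The minimax rate needs no search, but our method for attaining $\Delta$ at every parameter value does. In Example 2.6, finding the parents resembles sparse principal component analysis with a negative spike, for which there is evidence of a computational gap [Brennan and Bresler, 2020]. We prove no hardness result here.

*What is the right margin for the skeleton?* The factor $\gamma^{-2}$ is optimal in the worst case, but individual polytrees may be easier.

## A Lemmas and Proofs

### A.1 Section 2

**Proof of Proposition 2.2.** Proposition 3.1, applied with exact correlations and comparisons, determines the skeleton. A path $i-j-l$ is a collider if and only if $\rho_{il}=0$. By Lemma 3.2, an adjacent pair has $N(j,i)>0$ if and only if its edge is $e:i\to j$ with $\kappa_e>0$. This determines the edges in (a), and hence $E^*$.

Now let $e:i\to j$ lie outside $E^*$. Then $i$ is the only parent of $j$, and no edge into $i$ is in $E^*$. Repeating this argument gives a directed path from a source to $j$ with the following properties. Each vertex after the first has exactly one parent, and each edge $f$ has $\kappa_f=0$. The errors on this path are the source variable and multiples of the $U_f$, so their cumulants of orders $3,\dots,K$ vanish.

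Replace these errors by Gaussian errors with the same variances. This preserves all cumulants of $X$ up to order $K$. The variables on the path now form a Gaussian Markov chain, which can be written with all arrows reversed and the same edge correlations. The other equations are unchanged. ∎

**Proof of Lemma 2.4.** Suppose $Y=\sum_la_lY_l+\sqrt{1-q^2}\,\xi$, where the $Y_l$ and $\xi$ are independent standardized linear forms and $q^2=\sum_l a_l^2$. Then

$$\mathrm{cum}_k(Y)=\sum_la_l^k\,\mathrm{cum}_k(Y_l)+(1-q^2)^{k/2}\mathrm{cum}_k(\xi).$$

All these cumulants are bounded by (2.2). Therefore

$$|\kappa(Y)-\kappa(\xi)|\le Cq^2.\tag{A.1}$$

Taking $Y=X_i$ gives $\kappa(\varepsilon_i)\le\kappa_e+CR_e$, which proves (i).

For (ii), let $x_k$ and $y_k$ be the $k$th cumulants of $X_i$ and $U_e$. Independence gives $c_l^k=\rho_e^lx_k+\mathbf 1_{\{l=k\}}\sigma_e^ky_k$. Hence

$$c_{l-1}^k-\rho_ec_l^k=\rho_e^{l-1}\sigma_e^2x_k-\mathbf 1_{\{l=k\}}\rho_e\sigma_e^ky_k .$$

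For $l\ge2$, this is at most $|\rho_e|\sigma_e^2(|x_k|+|y_k|)$ in absolute value. ∎

### A.2 Section 3

**Proof of Proposition 3.1.** Suppose inductively that $T$ is connected in the skeleton. Some edge leaves $T$, so the pair chosen in step 1 has $|\rho_{ut}|\ge\rho_{\min}/2$. Every path from $u$ to $T$ enters $T$ through the same edge $\{y^*,v^*\}$, with $v^*\in T$. By Wright's formula, both $|\rho_{uv^*}|$ and $|\rho_{uy^*}|$ are at least $|\rho_{ut}|$.

The triple $(u;v^*,w)$ is therefore clear for all $w\in T\setminus\{v^*\}$, so $v=v^*$. Either $y^*=u$ or $(u;y^*,v)$ is clear, so $y^*\in D$.

Let $Z$ be the component containing $u$ after deleting the edge $\{y^*,v\}$. For $w\notin T\cup Z$, the triple $(u;v,w)$ is clear, so $w\notin D$ by asymmetry. Thus $D\subseteq Z$. Finally, $(v;y^*,w)$ is clear for all $w\in Z\setminus\{y^*\}$. Hence $y=y^*$, and the algorithm adds a true edge. ∎

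**Proof of Lemma 3.2.** Independence of $X_i$ and $U_e$ gives $N(i,j)=0$. Write $\rho=\rho_e$ and $\sigma=\sigma_e$. The pair defining $N(j,i)$ is $(\rho X_i+\sigma U_e,\ \sigma X_i-\rho U_e)$, an orthogonal image of $(X_i,U_e)$. Its $k$th cumulant tensor therefore has squared Frobenius norm $x_k^2+y_k^2$, with $x_k,y_k$ as above. This gives the upper bound.

The two diagonal entries are $\rho^kx_k+\sigma^ky_k$ and $\sigma^kx_k+(-\rho)^ky_k$. Their squares sum to at most $(|\rho|^k+\sigma^k)^2(x_k^2+y_k^2)$. For $k\ge3$, the Cauchy–Schwarz inequality gives

$$(|\rho|^k+\sigma^k)^2\le(|\rho|^3+\sigma^3)^2\le\rho^4+\sigma^4=1-2\rho^2\sigma^2 .$$

Subtracting and summing over $k$ gives the lower bound. ∎

**Proof of Lemma 3.3.** For distinct neighbors $u,w$ of $v$, the residuals on $X_v$ have covariance $\rho_{uw}-\rho_{uv}\rho_{wv}$. This equals $-\rho_{uv}\rho_{wv}$ if both are parents, and zero otherwise. The factorization and (i) follow with

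$$g(A)=\frac{\sum_{w\in A\cap \mathrm{pa}(v)}b_{wv}\rho_{wv}}{\mathrm{sd}(S_A^\perp)}.$$

The denominator is positive because $X$ has a nonsingular covariance matrix.

If $A\subseteq \mathrm{pa}(v)$, then

$$g(A)\ge \mathrm{Corr}(S_A,X_v)=\frac{\sum_{w\in A}b_{wv}\rho_{wv}}{(\sum_{w\in A}b_{wv}^2)^{1/2}}\ge\frac{\sqrt{m_v(A)}}4 .$$

For $A=\{u\}$, this correlation equals $|\rho_{uv}|$. This proves (ii).

In (iii), the claims about $\pi_v$ follow from (i) and (ii). A parent $u\notin A$ is independent of $S_A$. For a child $u$, Wright's formula gives $\omega_v(u,A)=|\rho_{uv}|\,\mathrm{Corr}(S_A,X_v)$. ∎

### A.3 Section 4

**Proof of Lemma 4.1.** Take at most three standardized linear forms and a block of size $n_0$. By (2.2) and Hölder's inequality, each monomial of degree at most $K$ in these forms has second moment at most $C$. Chebyshev's inequality and a union bound show that, with probability at least $3/4$,

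$$\text{all their empirical moments of degree at most }K\text{ have error at most }C/\sqrt{n_0}.\tag{A.2}$$

Correlations and slopes are smooth functions of these moments, with denominators equal to $1$ at the population value.

The partial correlation of $Y_1,Y_2$ given $Y_3$, whether empirical or not, is unchanged when $Y_1,Y_2$ are replaced by their standardized *population* residuals on $Y_3$. Similarly, $N(i,j)$ is unchanged when $X_j$ is replaced by its standardized population residual on $X_i$. After these replacements, all denominators again equal $1$ at the population value.

Each statistic is thus a smooth map of bounded moments, or the norm of such a map. It is $C$-Lipschitz on a ball of radius $c$ around the population moments. For $n_0\ge C$, its block error is therefore at most $C/\sqrt{n_0}$ with probability at least $3/4$.

If $C_0$ is large and $\eta\sqrt t\le1$, then $n_0\ge n/(8tL)\ge C$, and this error is at most $\eta\sqrt t$. By Hoeffding's inequality, the probability that at least half of the $tL$ blocks fail is at most $e^{-tL/8}$. ∎

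**Proof of Lemma 4.2.** By Hoeffding's inequality, it suffices to show that each block gives the right comparison with probability at least $3/4$. If $\rho_{uw}=0$, this follows from (A.2), since $|\rho_{uv}|\ge\gamma/2$.

Otherwise $\rho_{uw}=\rho_{uv}\rho_{vw}$. Write $X_w=\rho X_v+\sigma U$, with $\rho=\rho_{vw}$ and $\sigma=\sqrt{1-\rho^2}\ge\sqrt{1-\rho_{\max}^2}$. Then $U$ is standardized and uncorrelated with $X_u$ and $X_v$. Let $\langle\cdot,\cdot\rangle$ denote sample covariance in the block, and put

$$q=\langle X_u,X_v\rangle,\quad V_1=\langle X_v,X_v\rangle,\quad V_2=\langle U,U\rangle,\quad e_1=\langle X_v,U\rangle,\quad e_2=\langle X_u,U\rangle .$$

On the event (A.2) for $(X_u,X_v,U)$, we have $|e_1|,|e_2|\le C\eta$, $V_1,V_2\in[1/2,2]$, $|q|\le2$ and $|q|\sigma\ge\gamma/4$. The comparison is right if the following quantity is positive:

$$\begin{aligned}q^2\langle X_w,X_w\rangle-V_1\langle X_u,X_w\rangle^2&=q^2\sigma^2V_2+2\rho\sigma q(qe_1-V_1e_2)-V_1\sigma^2e_2^2\\&\ge\tfrac12q^2\sigma^2-C(|q|\sigma\eta+\eta^2).\end{aligned}$$

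It is positive when $\eta\le c\gamma$. ∎

**Proof of Theorem 4.3.** For $C$ large, the first sample size condition gives $\eta\le c\gamma\le\rho_{\min}/4$, and the second gives $\eta\le\Delta_s/400$.

*Step 1: the good event.* Consider the following requirements.

1. On fold 1, all correlations and all slopes along true edges have error at most $\eta$, and all clear triples are compared correctly.
2. On fold 2, all level-$t$ estimates with $\eta\sqrt t\le1$ have error at most $\eta\sqrt t$. This covers every $t\le|\mathrm{pa}(v)|$, since $|\mathrm{pa}(v)|\le\rho_{\min}^{-2}$.
3. On fold 3, all estimates have error at most $\eta$.

For fold 4, define the *oracle run* to be the propagation step with every comparison of $\hat\pi$ and $\hat\omega$ replaced by the true direction of the edge. This run depends only on folds 1–3. We add one more requirement.

4. The fold 4 estimates $\hat\pi_v(u,O_v)$ and $\hat\omega_v(u,O_v)$ at the leverage steps of the oracle run have error at most $\eta$.

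Each requirement concerns linear forms that are fixed given the earlier folds. Lemmas 4.1 and 4.2 therefore apply conditionally. There are at most $6p^3$ level-one events, and at most $4p^{t+1}$ events at each level $t\ge2$. Since $e^{-L/8}\le(\alpha/p)^{10}$, the total failure probability is at most

$$6p^3(\alpha/p)^{10}+\sum_{t\ge2}4p^{t+1}(\alpha/p)^{10t}\le\alpha .$$

Assume from now on that all four requirements hold. The skeleton is correct by Proposition 3.1, and the weights satisfy the hypothesis of Lemma 3.3. Whenever $O_v\subseteq \mathrm{pa}(v)$, we also have

$$\tfrac12|\rho_{uv}|\sqrt{m_v(O_v)}\le\ell(u,v)\le2|\rho_{uv}|\sqrt{m_v(O_v)}.\tag{A.3}$$

*Step 2: no false arrows.* We show inductively that the actual run agrees with the oracle run and that $O\subseteq E^*$.

Suppose a score exceeding $16\eta$ is selected at $(u,v)$. Then $N(v,u)>0$, or $\pi_v(u,A)>0$ for some $A\not\ni u$. In the first case, Lemma 3.2 shows that the edge is $e:u\to v$ with $\kappa_e>0$. In the second case, Lemma 3.3(i) shows that $u$ and some element of $A$ are parents of $v$. Either way, $u\to v\in E^*$.

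Suppose a leverage exceeding $16\eta$ is selected. By Lemma 3.3(iii) and (A.3), one of $\pi_v(u,O_v)$ and $\omega_v(u,O_v)$ is zero and the other exceeds $2\eta$. Requirement 4 then makes the comparison return the true direction. Since $O_v\ne\emptyset$, this edge lies in $E^*$, by rule (a) if it enters $v$ and by rule (b) if it leaves $v$. This proves (i).

*Step 3: no premature stop.* Assume $\eta\le\Delta_s/400$ and $O\subsetneq E^*$. Let $v$ be the first vertex in a topological order that has an incoming edge in $E^*\setminus O$. All edges into $v$ are then in $E^*$.

Put $D=\mathrm{pa}(v)\setminus O_v$, and choose $u\in D$ *minimizing* $|\rho_{uv}|$. Write $e:u\to v$ and $\rho=\rho_e$. Let $D'$ consist of the $t=\min(s,|D|-1)$ elements $w$ of $D\setminus\{u\}$ with the largest $|\rho_{wv}|$, and put $\mu=m_v(D')$.

The choice of $v$ gives $R_e^2=m_u(O_u)$. Moreover, $r_{e,s}^2\le m_v(O_v)+\mu$. Hence at least one of the four numbers

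$$|\rho|\sigma_e\kappa_e,\qquad|\rho|\sqrt{m_u(O_u)},\qquad|\rho|\sqrt{m_v(O_v)},\qquad|\rho|\sqrt\mu$$

is at least $\Delta_s/2$. In the first case, the score of $(u,v)$ is at least $\Delta_s/2-\eta$ by Lemma 3.2. In the second and third cases, (A.3) gives $\ell(v,u)\ge\Delta_s/4$ or $\ell(u,v)\ge\Delta_s/4$.

In the fourth case, we claim that some $W\in\mathcal W(u,v)$ has $g(W)\ge\sqrt\mu/10$. If some $w\in D'$ has $\rho_{wv}^2\ge\mu/3$, take $W=\{w\}$. Otherwise, add elements of $D'$ to a set $A$ until $m_v(A)\ge\mu/3$, and let $B=D'\setminus A$. Then $m_v(B)\ge\mu/3$, so Lemma 3.3(ii) gives $\pi_v(A,B)\ge\mu/48$.

The choice of $u$ implies $\mu\ge t\rho^2$, and therefore

$$\mu^2\ge t\rho^2\mu\ge t\Delta_s^2/4 .$$

It follows that $2\eta\sqrt t\le\mu/100$. By requirement 2, the pair $(\hat A,\hat B)$ selected at level $t$ satisfies

$$g(\hat A)g(\hat B)\ge\frac\mu{48}-\frac\mu{100}\ge\frac\mu{100}.$$

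One of these two sets proves the claim. The score of $(u,v)$ is then at least $g(u)g(W)-\eta\ge\Delta_s/20-\eta$.

In every case some available number is at least $19\eta>\tau$, so the algorithm continues. This proves (ii).

If $E^*=E$, this run orients every edge. Lowering $\tau$ to zero changes none of its steps, which proves (iii). ∎

**Proof of Corollary 4.4.** Returning to the original units multiplies each minor by a product of at most $K+2$ standard deviations, each at most $\sqrt{M_K}$. Lemma 2.4(ii) therefore gives $\kappa_e>0$ on all edges and $\delta\le C(K,M_K)\Delta_1$. Also $\gamma^2\ge\rho_{\min}^2(1-\rho_{\max})$. Now apply Theorem 4.3(iii). ∎

### A.4 Section 5

Let $H$ denote the Hellinger distance, the $L^2$ distance between square roots of densities. We use Le Cam's inequality $\int\min(dP,dQ)\ge\frac12(\int\sqrt{dP\,dQ})^2$ [Tsybakov, 2009, Chapter 2]. If $H=H(P,Q)\le1$, it shows that the two error probabilities of any test based on $n$ observations sum to at least

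$$\tfrac12(1-H^2/2)^{2n}\ge\tfrac12e^{-2nH^2}.\tag{A.4}$$

**Lemma A.1.** *There is $c_0=c_0(K)>0$ such that, for each $z\in\mathbb R^{K-2}$ with $|z|\le c_0$, there is a standardized log-concave density $f_z$ that satisfies (2.1) and has cumulants $z$ in orders $3,\dots,K$. The density $f_0$ is Gaussian. A shift by $x$ moves $f_z$ by at most $|x|$ in Hellinger distance.*

*Moreover, let $\xi\sim f_z\otimes f_{z'}$, and let $\Gamma_\theta$ be the rotation through the angle $\theta$. For every $2\times2$ matrix $F$ and every $x\in\mathbb R^2$,*

$$H(F\xi+x,\Gamma_\theta\xi)\le C(\|F-\Gamma_\theta\|+|x|),\tag{A.5}$$

$$H(\Gamma_\theta\xi,\xi)\le C|\theta|(|z|+|z'|).\tag{A.6}$$

**Proof.** Let $\varphi$ be the standard normal density. The functionals $\chi\mapsto\int y^l\chi(y)\varphi(y)\,dy$, for $0\le l\le K$, are linearly independent on $C_c^\infty(-1,1)$. We may therefore choose $\chi_3,\dots,\chi_K$ in this space with $\int y^l\chi_k\varphi=\mathbf 1_{\{l=k\}}$.

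Let $d_k(z)$ be the $k$th moment associated with the cumulants $(0,1,z)$, minus the $k$th Gaussian moment. It is a polynomial vanishing at zero. Set $h_z=\sum_kd_k(z)\chi_k$ and $f_z=\varphi(1+h_z)$. For small $c_0$, the function $h_z$ and its first two derivatives are bounded by $C|z|\le1/4$.

Thus $f_z$ is a density with the required cumulants. It satisfies (2.1) because $f_z\le\frac54\varphi$, and it is log-concave because $(\log f_z)''\le-2/3$. Also $\|(\sqrt{f_z})'\|_2\le\frac12(1+\frac13)<1$, which gives the bound for shifts.

Let $\psi=\sqrt{f_z\otimes f_{z'}}$. For (A.5), invariance of $H$ reduces the claim to $\theta=0$. We may assume $\|F-I\|\le1/2$, since $H\le\sqrt2$. With $F_t=I+t(F-I)$, the root density of $F_t\xi+tx$ is $|\det F_t|^{-1/2}\psi(F_t^{-1}(y-tx))$. Its derivative in $t$ has $L^2$ norm at most

$$C(\|F-I\|+|x|)\big(1+\|(1+|y|)\nabla\psi\|_2\big).$$

The last factor is bounded uniformly in $z,z'$. Integrating over $t\in[0,1]$ proves (A.5).

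Differentiating along rotations gives $H(\Gamma_\theta\xi,\xi)\le|\theta|\,\|(y_1\partial_2-y_2\partial_1)\psi\|_2$. This operator annihilates the Gaussian factor of $\psi$. Only terms containing $h_z'$ or $h_{z'}'$ remain, which proves (A.6). ∎

**Lemma A.2 (Reversing an edge).** *In a model $P\in\mathcal P$, let $e:i\to j$ be an edge whose endpoints have standardized error densities $f_z$ and $f_{z'}$. Put $\rho=\rho_e$, $\sigma=\sigma_e$, $R^2=m_i(\mathrm{pa}(i))$ and $r^2=m_j(\mathrm{pa}(j)\setminus\{i\})$. Assume either that $\rho^2\le1/2$ and $R,r\le1/2$, or that $R=r=0$.*

*Then there is $Q\in\mathcal P$ with $e$ reversed, the same edge correlations, and*

$$H(P,Q)^2\le C\rho^2\{R^2+r^2+\sigma^2(|z|^2+|z'|^2)\}.$$

*Only the equations at $i$ and $j$ change, and their standardized error laws are preserved up to order and sign.*

**Proof.** Write the two equations under $P$ as

$$X_i=Y_1+\nu_1\xi_1,\qquad X_j=\rho X_i+Y_2+\nu_2\xi_2 .$$

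Here $Y_1,Y_2$ are the remaining parent contributions, with variances $R^2,r^2$, and $\nu_1^2=1-R^2$, $\nu_2^2=\sigma^2-r^2$. Define $Q$ by

$$X_i=Y_1+\rho X_j+\beta_1\zeta_1,\qquad X_j=Y_2+\beta_2\zeta_2,$$

where $\beta_1^2=\sigma^2-R^2$ and $\beta_2^2=1-r^2$. The independent standardized errors $\zeta_1,\zeta_2$ are chosen below. The new graph is a polytree and all variances remain $1$, so the edge correlations are unchanged.

Condition on all errors outside $\{i,j\}$. This fixes $Y_1$ and $Y_2$, and makes $X$ the same function of $(X_i,X_j)$ in both models. Hence $H(P,Q)^2$ is at most the expected squared Hellinger distance between the conditional laws of $(X_i,X_j)$.

Use the equations of $Q$ to express this pair in the coordinates $\zeta$. Under $P$ we obtain $\zeta=F\xi+x$, where

$$F=\begin{pmatrix}\sigma^2\nu_1/\beta_1&-\rho\nu_2/\beta_1\\ \rho\nu_1/\beta_2&\nu_2/\beta_2\end{pmatrix},\qquad x=\begin{pmatrix}-(\rho^2Y_1+\rho Y_2)/\beta_1\\ \rho Y_1/\beta_2\end{pmatrix}.$$

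Let $\theta=\arcsin\rho$, so that $\Gamma_\theta=\left(\begin{smallmatrix}\sigma&-\rho\\ \rho&\sigma\end{smallmatrix}\right)$.

Suppose first that $\rho^2\le1/2$. Then $\nu_1,\nu_2,\beta_1,\beta_2\ge1/2$, and

$$(F_{11}/\sigma)^2=1+\frac{\rho^2R^2}{\beta_1^2},\qquad(F_{22}/\sigma)^2=1-\frac{\rho^2r^2}{\sigma^2\beta_2^2}.$$

The ratios $\nu_2/\beta_1$ and $\nu_1/\beta_2$ are $1+O(R^2+r^2)$. Thus $\|F-\Gamma_\theta\|^2+\mathbb E|x|^2\le C\rho^2(R^2+r^2)$. Under $Q$, give $\zeta$ the law of $\xi$. Since $|\theta|\le C|\rho|\sigma$, the claim follows from (A.5), (A.6) and the triangle inequality.

If $\rho^2>1/2$, then $R=r=0$, so $F=\Gamma_\theta$ and $x=0$. Let $\theta_0=\mathrm{sign}(\rho)\pi/2$. Under $Q$, give $\zeta$ the law of $\Gamma_{\theta_0}\xi=\pm(-\xi_2,\xi_1)$. Since $|\theta-\theta_0|=\arcsin\sigma\le C|\rho|\sigma$, the claim follows from (A.6). ∎

**Proof of Theorem 5.1.** Let $e:i\to j$ attain $\Delta$, and write $\rho=\rho_e$, $\sigma=\sigma_e$.

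If $i$ has an incoming edge outside $E^*$, first apply the construction in the proof of Proposition 2.2 to that edge. The resulting distribution has one representation on $G$, and another in which $i$ is a source with Gaussian error. We work with the second. In all cases, the quantities of Lemma A.2 are now $R=R_e$ and $r=r_{e,p}$.

Since $\gamma\le|\rho|\sigma$, the assumption $\Delta\le c\gamma$ gives $R,r\le c\sigma$ and $\kappa_e\le c$. If $\rho^2>1/2$, then also $R,r\le\sqrt2\,\Delta<\rho_{\min}$, which forces $R=r=0$. By (A.1),

$$\kappa(\varepsilon_i)\le\kappa_e+CR^2,\qquad\kappa(\varepsilon_j)\le\kappa_e+Cr^2/\sigma^2 .$$

Both are at most $c_0$ when $c$ is small. Replace these two errors by errors with the same variances and with standardized densities $f_z,f_{z'}$ that match their cumulants. If the preliminary construction was used, then $z=0$ and the error at $i$ is unchanged. The resulting distribution therefore still comes from a model $P'$ on $G$, with the coefficients of $P$ and the same cumulants up to order $K$.

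Lemma A.2 supplies a model $Q$ containing $j\to i$ with

$$H(P',Q)^2\le C\rho^2\big(R^2+r^2+\sigma^2\kappa_e^2+\sigma^2R^4+r^4/\sigma^2\big)\le C\Delta^2\le1 .$$

All newly introduced errors are log-concave. Checking whether the procedure outputs $i\to j$ gives a test between $P'$ and $Q$ whose error probabilities sum to at most $2\alpha$. The result follows from (A.4). ∎

**Proof of Theorem 5.2.** *Upper bound.* Throughout the class, $E^*=E$ and $\gamma\ge ab$. An edge leaving a source has

$$\Delta_{e,1}\ge|\rho_e|\sigma_e\kappa_0\ge\min(a,b)\kappa_0/\sqrt2 .$$

Every other edge has $R_e\ge a$. For such an edge, Lemma 2.4(i) gives $\Delta_{e,1}\ge ca(a+\kappa_1)$ if $\rho_e^2\le1/2$, and $\Delta_{e,1}\ge ca\ge cab$ otherwise. Now apply Theorem 4.3(iii).

*Lower bound.* We construct three pairs of small models, one for each term. Unless stated otherwise, standardized errors have a density $f_z$ with $|z|=\kappa_0$.

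1. Take $1\to2$ with correlation $\sqrt{1-b^2}$. Let vertex $3$ be a child of $1$ in one model and of $2$ in the other, with correlation $a$. The bound for shifts in Lemma A.1 gives
$$H^2\le\frac{a^2\,\mathbb E(X_1-X_2)^2}{1-a^2}\le3a^2b^2\le1.$$
2. Take a single edge with correlation $a$ if $a\le b$, and $\sqrt{1-b^2}$ otherwise. Pair it with its reversal from Lemma A.2. Then $H^2\le C\min(a,b)^2\kappa_0^2$.
3. Take $1\to2\to3\leftarrow4$ with all correlations equal to $a$, and with $|z|=\kappa_1$ at vertices $2$ and $3$. Reverse the middle edge by Lemma A.2. Neither $2$ nor $3$ is a source in either model, and $H^2\le Ca^2(a^2+\kappa_1^2)$.

Fix one pair, and let $\bar H^2$ be its stated bound. We may assume $\bar H\le1$, since otherwise the corresponding term of the theorem is bounded by a constant and is absorbed by the first term.

Take $J=\lfloor(p+1)/5\rfloor\ge p/8$ independent copies, each following either member of the pair. Join consecutive copies by a new common child that has one fixed parent in each, with coefficients $1/2$. Attach any remaining vertices as children of a fixed vertex, again with coefficient $1/2$. Choose the new error variances so that all variables have variance $1$.

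This gives $2^J$ models in the class, with distinct graphs and log-concave errors. The conditional law of the added variables given the copies is the same in all of them.

Under the uniform prior on these models, the posterior factorizes over the copies. The best probability of exact recovery is therefore $(1-\beta)^J$, where $\beta$ is the Bayes error for one copy. By (A.4), $\beta\ge\frac14e^{-2n\bar H^2}$. Success probability at least $1-\alpha$ forces $J\beta\le2\alpha$, and hence

$$n\ge\frac{\log(J/(8\alpha))}{2\bar H^2}\ge\frac{\log(p/\alpha)}{14\bar H^2}.$$

The last step uses $J/(8\alpha)\ge\max\{2,\,p/(64\alpha)\}$. Taking the largest of the three bounds completes the proof. ∎

## References

- Q. Berthet and P. Rigollet. Optimal detection of sparse principal components in high dimension. *Annals of Statistics*, 41, 2013.
- M. Brennan and G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.
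- C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14, 1968.
- P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36, 1994.
- P. O. Hoyer, A. Hyvärinen, R. Scheines, P. Spirtes, J. Ramsey, G. Lacerda and S. Shimizu. Causal discovery of linear acyclic models with arbitrary distributions. *UAI*, 2008.
- X. Lou, Y. Hu and X. Li. Learning linear polytree structural equation models. arXiv:2107.10955, 2021.
- G. Lugosi and S. Mendelson. Mean estimation and regression under heavy-tailed distributions: a survey. *Foundations of Computational Mathematics*, 19, 2019.
- C. Meek. Causal inference and causal explanation with background knowledge. *UAI*, 1995.
- S. Oh, S. Han and G. Park. Optimal estimation of linear non-Gaussian structure equation models. *AISTATS*, PMLR 258:748–756, 2025.
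- S. Oh, S. Han and G. Park. The statistical cost of causal discovery with feedback. arXiv:2609.34050, 2026.
- R. C. Prim. Shortest connection networks and some generalizations. *Bell System Technical Journal*, 36, 1957.
- G. Rebane and J. Pearl. The recovery of causal poly-trees from statistical data. *UAI*, 1987.
- S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.
- D. Tramontano, A. Monod and M. Drton. Learning linear non-Gaussian polytree models. *UAI*, 2022. arXiv:2208.06701.
- A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.
- Y. Wang, M. Gao, W. M. Tai, B. Aragam and A. Bhattacharyya. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380, 2024.
- S. Wright. Path coefficients and path regressions: alternative or complementary concepts? *Biometrics*, 16, 1960.
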